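\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bD}{\bm{\Delta}}

\title{\LARGE \bf
Consistency and Divergence of ADAM in On-line Learning of Static and Dynamic Gaussian Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The paper determines the hyper-parameters for which the recursive ADAM algorithm identifies every linear regression system with stationary Gaussian signals. There are exactly two cases, the sign-sign setting and a second moment with infinite memory. No projection or boundedness condition is used. With independent samples, every setting with $\beta_1^2<\beta_2<1$ is proved to converge globally to the true system. For each such setting there is also an open loop system, with three parameters and arbitrarily weak autocorrelation, for which the estimate tends to infinity with probability one from every initial value. The cause is a linear filter hidden in the normalization, which is computed explicitly. With momentum and finite memory, ADAM is moreover inconsistent for every first order autoregression with a positive pole. When $\beta_1^2<\beta_2$, it underestimates the time constant by a factor that grows logarithmically as the pole approaches one.
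\end{abstract}

\section{INTRODUCTION}

The first thing asked of a recursive identification algorithm is that it finds the true system when that system is linear, belongs to the model set, and is persistently excited by Gaussian signals \cite{LS83}. The least squares and stochastic gradient algorithms pass this test. For ADAM \cite{KB15}, Wigren, Zhang and Mattsson \cite{WZM25} used the averaging theory of \cite{L77a} to analyse two extreme settings of the filter parameters $\beta_1$ and $\beta_2$. The limit $\beta_2\to1$ gives a normalized stochastic gradient algorithm, and $\beta_1=\beta_2=0$ gives a sign-sign algorithm. They obtained convergence to an invariant set, under a boundedness condition and, in the second case, a symmetry condition. The settings used in practice lie between these extremes. The present paper proves that the two extremes are the only settings that pass the test.

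ADAM with fixed $\beta_2$ is known to fail on suitably constructed optimization problems \cite{RKK18}, \cite{WK22}, \cite{HM26}, because the gradient is correlated with its normalization \cite{Z19}. Positive results hold when $\beta_2$ exceeds a problem dependent threshold \cite{Z26}. For independent data, the average updating direction was introduced in \cite{DJ24}. For a class of quadratic location problems, ADAM finds the minimizer if and only if the data are symmetric \cite{DDJW25}. For dependent data, \cite{MO20} proves local convergence when $\beta_2\to1$, while \cite{ZJG26} bounds the tracking error of a projected algorithm with small $\beta_1$ and $1-\beta_2$. Errors caused by momentum in combination with dependent data were recently reported for policy ranking \cite{AH26}. That is the closest precedent for Section VI, and the mere existence of such a bias is not claimed to be new.

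In adaptive filtering, sign algorithms can be destabilized by special inputs \cite{S88}. Gaussian signals are regarded as the safe case, since a static nonlinearity then acts on correlations as a gain \cite{B52}, see also \cite{X25}. That intuition turns out to be right for ADAM when the system is static, and wrong when it is dynamic.

The first contribution is an averaging theorem that is uniform over the whole parameter space. It gives global convergence for static Gaussian systems of any dimension and conditioning, for all $\beta_1^2<\beta_2$ (Theorem 2). The second contribution is the exact linearization of the average updating direction in open loop, which contains a hidden regressor filter (Theorem 3). The third shows that this filter can drive the estimate to infinity with probability one, although the model is correct and the gradient noise at the true system is symmetric (Theorem 4). The fourth gives the sign of the bias of an estimated pole, and its exact leading order for slow poles (Theorems 5 and 6). Together they give the classification announced above (Theorem 7).

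Section II defines the model and the algorithm, and Section III develops the averaging tools. Convergence, divergence and bias are treated in Sections IV--VI. The classification and the conclusions appear in Sections VII and VIII.

\section{The Model and the Recursive Algorithm}

\subsection{Model Structure}

The data are generated by
\begin{equation}
y(t)=\bphi^{\top}(t)\bth^{\star}+w(t),
\label{eq:sys}
\end{equation}
where $\bphi(t)$ is a $d$-dimensional regressor and $w(t)$ is white noise. The model is $\hat y(t,\bth)=\bphi^{\top}(t)\bth$. This covers static models, finite impulse response (FIR) models, models with fixed basis filters, and ARX models. The parameter error is written $\x=\bth^{\star}-\bth$, and $\x(t)=\bth^{\star}-\hat{\bth}(t)$.

\subsection{Algorithm}

With element-wise operations, ADAM is
\begin{equation}
\begin{aligned}
\mathbf{g}(t)&=\bphi(t)\big(y(t)-\bphi^{\top}(t)\hat{\bth}(t-1)\big),\\
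\mathbf{m}(t)&=\beta_1\mathbf{m}(t-1)+(1-\beta_1)\mathbf{g}(t), &\hat{\mathbf{m}}(t)&=\mathbf{m}(t)/(1-\beta_1^t),\\
\mathbf{v}(t)&=\beta_2\mathbf{v}(t-1)+(1-\beta_2)\mathbf{g}^2(t), &\hat{\mathbf{v}}(t)&=\mathbf{v}(t)/(1-\beta_2^t),\\
\hat{\bth}(t)&=\hat{\bth}(t-1)+\alpha(t)\,\hat{\mathbf{m}}(t)\big/\big(\epsilon+\sqrt{\hat{\mathbf{v}}(t)}\big).
\end{aligned}
\label{eq:adam}
\end{equation}
Here $\mathbf{m}(0)=\mathbf{v}(0)=\mathbf{0}$, $\hat{\bth}(0)$ is any fixed vector, $\epsilon>0$, $0\le\beta_1<1$ and $0\le\beta_2\le1$. The value $\beta_2=1$ denotes the limiting case $\hat{\mathbf{v}}(t)=t^{-1}\sum_{s=1}^{t}\mathbf{g}^2(s)$. The algorithm is called {\em consistent} if $\hat{\bth}(t)\to\bth^{\star}$ with probability one (w.p.1), for every $\hat{\bth}(0)$.

\section{Averaging Analysis}

\subsection{The Associated ODE}

Let $\beta_2<1$, $a_k=(1-\beta_1)\beta_1^k$ and $b_k=(1-\beta_2)\beta_2^k$. For a scalar sequence $g=(g_k)_{k\ge0}$, define
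\[
m(g)=\sum_k a_kg_k,\qquad \|g\|^2=\sum_k b_kg_k^2,\qquad \Phi_\epsilon(g)=\frac{m(g)}{\epsilon+\|g\|},
\]
with $0/0=0$. Note that $\Phi_{c\epsilon}(cg)=\Phi_\epsilon(g)$ for $c>0$. A scalar stationary signal $z$ is identified with its past $z_k=z(-k)$, and sequences are multiplied term by term. The associated ordinary differential equation (ODE) is
\begin{equation}
\frac{d\x}{d\tau}=-\bar\alpha\,\f(\x),\qquad f_i(\x)=E\,\Phi_\epsilon\big(\varphi_i(w+\bphi^{\top}\x)\big).
\label{eq:ode}
\end{equation}
For independent data, $\f$ is the vector field of \cite{DJ24}. Below, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Conditions}

The conditions S1, S2 and G1 are assumed throughout. A system (\ref{eq:sys}) that meets S1 and S2 is called a {\em Gaussian system}. The other conditions are used only where stated.
\begin{itemize}
\item[S1:] $\{(\bphi(t),w(t))\}$ is a zero mean, stationary and ergodic Gaussian process, and $\R=E[\bphi(t)\bphi^{\top}(t)]>0$.
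\item[S2:] $w(t)$ has variance $\sigma^2>0$ and is independent of $\{\bphi(s),w(s-1):s\le t\}$.
\item[S3:] (Open loop.) The processes $w$ and $\bphi$ are independent.
\item[S4:] (Static.) S3 holds and the vectors $\bphi(t)$ are independent.
\item[G1:] $\alpha(t)>0$ is deterministic and $t\alpha(t)\to\bar\alpha$, $0<\bar\alpha<\infty$.
\item[H1:] Either $\beta_1^2<\beta_2<1$, or $\beta_1=\beta_2=0$.
\end{itemize}

Under H1 the Cauchy--Schwarz inequality gives $|m(g)|\le C\|g\|$, cf. \cite{DJ24}. Thus $\Phi_\epsilon$ is a bounded linear functional divided by $\epsilon$ plus a Hilbert space norm. Differentiation then gives, for $g\ne0$ and uniformly in $\epsilon\ge0$,
\begin{equation}
\|D^j\Phi_\epsilon(g)\|\le \frac{C_j}{\|g\|^{j}},\quad j\ge0,\qquad
\|D\Phi_\epsilon(g)\|\le\frac{C}{\epsilon},\qquad
\|D\Phi_\epsilon(g)-D\Phi_0(g)\|\le\frac{C\epsilon}{\|g\|^{2}}.
\label{eq:der}
\end{equation}
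By scaling, $\f(\x)=\bar\f(p_0,\p)$ at $(p_0,\p)=(1,\x)/|(1,\x)|$, where
\[
\bar f_i(p_0,\p)=E\,\Phi_{p_0\epsilon}\big(\varphi_i(p_0w+\bphi^{\top}\p)\big).
\]
Under H1, bounded convergence shows that $\bar\f$ is continuous on the compact hemisphere $\mathcal{S}=\{p_0\ge0,\ p_0^2+|\p|^2=1\}$. The equator $p_0=0$ represents infinite parameter errors. Including it will replace the boundedness condition, in the spirit of \cite{BM00}.

{\em Lemma 1:} Let $\mathbf{u}$ be a zero mean, stationary and ergodic Gaussian vector process with nonsingular covariance. Let $\psi=\mathbf{c}^{\top}\mathbf{u}$ and $\varepsilon=\mathbf{e}^{\top}\mathbf{u}$. For each $q>0$, $E\|\psi\varepsilon\|^{-q}$ is bounded when $\mathbf{c}$ and $\mathbf{e}$ range over compact sets of nonzero vectors and $\beta_2<1$ is bounded away from zero. If $\beta_1^2<\beta_2<1$, then $E\Phi_\epsilon(\psi\varepsilon)$ can be differentiated any number of times under the expectation with respect to nonzero $\mathbf{c}$ and $\mathbf{e}$. The derivatives are continuous in $(\mathbf{c},\mathbf{e},\epsilon)$ for $\epsilon\ge0$.

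{\em Proof:} Let $g=\psi\varepsilon$ and $n>2q$. Then $\|g\|^2$ is a convex combination of time shifts of
\[
\sum_{k<n}\frac{b_kg_k^2}{1-\beta_2^n}\ \ge\ \beta_2^n\prod_{k<n}|g_k|^{2/n}.
\]
The inequalities of Jensen and Cauchy--Schwarz give
\[
E\|g\|^{-q}\le\beta_2^{-nq/2}\Big(E\prod_{k<n}|\psi_k|^{-2q/n}\Big)^{1/2}\Big(E\prod_{k<n}|\varepsilon_k|^{-2q/n}\Big)^{1/2}.
\]
The spectral measure of an ergodic Gaussian process has no atoms, so $n$ consecutive samples of $\psi$, or of $\varepsilon$, have a nonsingular covariance. By compactness their densities have a common Gaussian majorant, and the first claim follows since $2q/n<1$.

By the ergodic theorem, w.p.1 the time average of $g_k^2$ tends to $E[g_0^2]>0$ for all nonzero $\mathbf{c},\mathbf{e}$ at once, since it is a polynomial in them. Hence $\Phi_\epsilon(g)$ is smooth in $(\mathbf{c},\mathbf{e})$ w.p.1. By (\ref{eq:der}) and the first claim, its derivatives are locally bounded in $L^2$. Fubini's theorem and uniform integrability complete the proof. \hfill$\square$

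\subsection{The Convergence Analysis Tools}

For $\delta>0$, let $t^+=\lfloor e^{\delta}t\rfloor$. The interval $(t,t^+]$ is called a block, and a sequence $t_{j+1}=t_j^+$ is called a grid. If $Z$ is stationary, ergodic and integrable, then the ergodic theorem, G1 and summation by parts give
\begin{equation}
\sum_{t<s\le t^+}\alpha(s)Z(s)\to\bar\alpha\delta\,E[Z],\qquad \frac{Z(t)}{t}\to0,\qquad\text{w.p.1, for all }\delta>0.
\label{eq:erg}
\end{equation}
A sequence of vectors $\xi=(\xi_k)_{k\ge0}$ is called {\em $r$-close} to $p$ if $|\xi_k-p|\le r(1+k)$ for all $k$.

{\em Lemma 2:} Let $h(t;\xi)$ be a time invariant function of $\xi$ and of the data up to time $t$. Write $h(t;p)$ when $\xi_k\equiv p$. Assume that for each $p$ in a compact set $\mathcal{P}$, $h(0;p)$ is integrable and
\begin{equation}
E\sup_{\xi\ r\text{-close to }p}|h(0;\xi)-h(0;p)|\to0,\qquad r\to0.
\label{eq:osc}
\end{equation}
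Then for each $\eta>0$ there is an $r>0$ such that w.p.1, for each $\delta>0$ and all large $t$,
\[
\Big|\sum_{t<s\le t^+}\alpha(s)h(s;\xi(s))-\bar\alpha\delta\,E\,h(0;p)\Big|\le\eta\delta,
\]
simultaneously for all $p\in\mathcal{P}$ and all sequences $\xi(s)$ that are $r$-close to $p$.

{\em Proof:} For each $p$, select $r_p$ so that the expectation in (\ref{eq:osc}) is less than $\eta/(4\bar\alpha)$ at radius $2r_p$. Cover $\mathcal{P}$ by finitely many balls with centres $p^j$ and radii $r_{p^j}$, and let $r$ be the smallest radius. If $p$ lies in ball $j$, every sequence that is $r$-close to $p$, including the constant one, is $2r_{p^j}$-close to $p^j$. Now apply (\ref{eq:erg}) to the finitely many processes $h(s;p^j)$ and to the corresponding suprema. \hfill$\square$

{\em Theorem 1:} i) Assume H1. W.p.1, for each $\eta>0$, all sufficiently small $\delta$ and all large $t$,
\begin{equation}
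|\x(t^+)-\x(t)+\bar\alpha\delta\,\f(\x(t))|\le\eta\delta,\qquad \max_{t\le s\le t^+}|\x(s)-\x(t)|\le C\delta .
\label{eq:block}
\end{equation}
ii) For any $\beta_1,\beta_2<1$, $P(\x(t)\to\mathbf{0})>0$ implies $\f(\mathbf{0})=\mathbf{0}$.

{\em Proof:} Put $\mathbf{g}(s)=\mathbf{0}$ for $s\le0$, and $\epsilon(s)=\epsilon\sqrt{1-\beta_2^s}$. The factor $\sqrt{1-\beta_2^s}/(1-\beta_1^s)$ can be absorbed in $\alpha(s)$ without affecting G1, and this is done from now on. Then
\begin{equation}
x_i(s)=x_i(s-1)-\alpha(s)\,\Phi_{\epsilon(s)}\big((g_i(s-k))_{k\ge0}\big).
\label{eq:upd}
\end{equation}
Let $h(s;\xi)$ be $\Phi$ evaluated at the sequence $\varphi_i(s-k)\,(w(s-k),\bphi^{\top}(s-k))\,\xi_k$, with the regularization treated as one more component of $\xi$. For any $N>0$, the last factor in (\ref{eq:upd}) equals $h(s;\xi(s))$, where $\xi_k(s)=(1,\x(s-k-1))/N$ for $k<s$, $\xi_k(s)=\mathbf{0}$ for $k\ge s$, and the regularization is $\epsilon(s)/N$.

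For i), let $\mathcal{P}=\{(p_0,\p,p_0\epsilon):(p_0,\p)\in\mathcal{S}\}$. As $r\to0$, the numerator and denominator of $h$ converge uniformly over $r$-close sequences, and the limiting denominator is positive w.p.1. Since $h$ is bounded, (\ref{eq:osc}) holds. The steps in (\ref{eq:upd}) are at most $C/s$. This gives the second bound in (\ref{eq:block}), and for $t<s\le t^+$ and $k<s$,
\[
|\x(s-k-1)-\x(t)|\le C\delta+C(k+1)(1+\log s)/s .
\]
With $N=|(1,\x(t))|\ge1$, the sequences $\xi(s)$ are therefore $r$-close to $(1,\x(t),\epsilon)/N$ when $\delta$ is small and $t$ is large. Lemma 2 gives the first bound.

For ii), let $N=1$ and $\mathcal{P}=\{(1,\mathbf{0},\epsilon)\}$. Now (\ref{eq:osc}) follows by dominated convergence, since $|\Phi_\epsilon(g)|\le|m(g)|/\epsilon$. If $\x(t)\to\mathbf{0}$, then $\xi(s)$ is eventually $r$-close to this point for every $r$. Hence $\x(t^+)-\x(t)\to-\bar\alpha\delta\,\f(\mathbf{0})$, and this limit must vanish. \hfill$\square$

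{\em Lemma 3:} Let $Q$ be a quadratic form. Consider a sample path such that for each $\ell>0$ there is a $c(\ell)>0$ for which, for all small $\delta$ and all large $t$, the second bound in (\ref{eq:block}) holds and
\begin{equation}
|\x(t)|\ge\ell\ \Longrightarrow\ Q(\x(t^+))\ge Q(\x(t))+c(\ell)\,\delta\,|\x(t)| .
\label{eq:drift}
\end{equation}
Then either $\x(t)\to\mathbf{0}$, or $Q(\x(t))$ is unbounded above and $\liminf|\x(t)|/\log t>0$. Under H1, almost every path meets the assumption if
\begin{equation}
\inf_{|\x|\ge\ell}\ \frac{-\nabla Q(\x)^{\top}\f(\x)}{|\x|}>0\qquad\text{for all }\ell>0 .
\label{eq:lyap}
\end{equation}

{\em Proof:} The last claim follows by inserting (\ref{eq:block}) in $Q$. For the first, assume that $|\x(t)|>3\ell$ infinitely often. Take $\ell_1<\ell$ and $\delta$ small, and follow the path on a grid. If eventually $|\x(t_j)|\ge\ell_1$, then $Q(\x(t_j))\to\infty$.

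Otherwise the grid values pass infinitely often from $|\x|<\ell_1$ to $|\x|>2\ell$ without returning. After the first step of such a passage, $Q\ge-C(\ell_1+\delta)^2$. All later steps increase $Q$, and at least $\ell/(2C\delta)$ of them start in $|\x|\ge\ell$. The passage thus ends with $Q\ge c(\ell)\ell^2/(2C)-C(\ell_1+\delta)^2$, which is positive for small $\ell_1$ and $\delta$.

In both cases $Q(\x(t))\ge Q_0$ infinitely often, for some $Q_0>0$. Start a new, sufficiently fine grid at a late time with $Q\ge Q_0$. Since $|\x|\ge c\sqrt{Q}$, (\ref{eq:drift}) shows that $\sqrt{Q}$ grows by at least a fixed amount in each step, while $\log t_j$ grows by at most $\delta$. \hfill$\square$

\section{Global Convergence}

\subsection{The Sign of the Average Updating Direction}

A product of correlated Gaussian variables is skewed, so the symmetry condition of \cite{WZM25} fails for $\x\ne\mathbf{0}$. The following lemma takes its place.

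{\em Lemma 4:} Assume H1 and let $\epsilon\ge0$. Let $\psi$ and $\varepsilon$ be nonzero, zero mean, jointly stationary Gaussian signals. Then $E\Phi_\epsilon(\psi\varepsilon)$ has the same sign as $E[\psi_0\varepsilon_0]$ if a) the pairs $(\psi_k,\varepsilon_k)$ are independent, or b) $\beta_1=\beta_2=0$, or c) $\varepsilon$ is a multiple of $\psi$ plus white noise that is independent of $\psi$.

{\em Proof:} With $g=\psi\varepsilon$, $\Phi_\epsilon(g)=\sum_ka_k|g_k|\,{\rm sign}(g_k)/(\epsilon+\|g\|)$. Condition on all $|\psi_k|$ and $|\varepsilon_k|$ in case a), on $|\psi_0|$ and $|\varepsilon_0|$ in case b), and on $\psi$ and all $|\varepsilon_k|$ in case c). Only the signs remain random. They enter the Gaussian density through factors $\exp(\lambda\psi_k\varepsilon_k)$, where $\lambda$ has the sign of $E[\psi_0\varepsilon_0]$. The conditional mean of each sign that appears in $\Phi_\epsilon$ is hence $\tanh(\lambda|g_k|)$. Proportional signals correspond to $\lambda=\pm\infty$. \hfill$\square$

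\subsection{Convergence without a Boundedness Condition}

{\em Theorem 2:} The algorithm (\ref{eq:adam}) is consistent in each of the following cases.
\begin{itemize}
\item[i)] S4 and H1 hold.
\item[ii)] $\beta_1=\beta_2=0$.
\item[iii)] S3 holds and $\bar\beta_2\le\beta_2<1$, where $\bar\beta_2<1$ depends on the system, $\beta_1$ and $\epsilon$.
\item[iv)] $\beta_2=1$.
\end{itemize}

{\em Proof:} Let $V(\x)=\x^{\top}\R\x/2$ and $Q=-V$. Since $Q\le0$, the second alternative of Lemma 3 is impossible. In cases i)--iii) it is therefore enough to prove that
\begin{equation}
(\R\p)^{\top}\bar\f(p_0,\p)>0\qquad\text{on }\mathcal{S},\ \p\ne\mathbf{0},
\label{eq:pos}
\end{equation}
since compactness then gives (\ref{eq:lyap}). In cases i) and ii), Lemma 4 shows that $\bar f_i$ has the sign of $(\R\p)_i$, and (\ref{eq:pos}) follows.

In case iii), the symmetry $w\to-w$ gives $\f(\mathbf{0})=\mathbf{0}$. Let $g=\varphi_i(p_0w+\bphi^{\top}\p)$. Then $\|g\|^2$ is a polynomial in $(p_0,\p)$. Its coefficients are bounded in every $L^q$, and they tend to their expectations in $L^2$ as $\beta_2\to1$, by the mean ergodic theorem. The numerator $m(g)$ does not depend on $\beta_2$, and Lemma 1 provides uniform integrability. Hence
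\[
\bar f_i(p_0,\p)\to\frac{(\R\p)_i}{p_0\epsilon+(E g_0^2)^{1/2}}
\]
uniformly on $\mathcal{S}$, and the Jacobian of $\f$ converges uniformly on $|\x|\le1$. The limiting Jacobian at $\x=\mathbf{0}$ is $\D\R$, with $\D$ diagonal and positive. Since $\R\D\R>0$, (\ref{eq:pos}) holds in a fixed neighbourhood of $\p=\mathbf{0}$ for all $\beta_2$ close to one. On the rest of $\mathcal{S}$ it follows from the uniform convergence.

In case iv), let $M(t)=\max_{s\le t}|(1,\x(s))|$ and $\D(t)={\rm diag}(\epsilon+\sqrt{\hat v_i(t)})^{-1}$. There is a stationary, ergodic and integrable $Z$ with $|\mathbf{m}(s)|\le Z(s)M(s-1)$ and $|\mathbf{g}(s)|^2\le Z(s)M^2(s-1)$. Since $\|\D\|\le1/\epsilon$, (\ref{eq:erg}) gives, for $\delta\le1$, large $t$ and $t\le s\le t^+$,
\begin{equation}
|\x(s)-\x(t)|\le C\delta M(t),\qquad \hat v_i(t)\le CM^2(t),\qquad|\hat v_i(s)-\hat v_i(t)|\le C\delta M^2(t).
\label{eq:one}
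\end{equation}
Fix $c_0>0$ and consider large $t$ with $|\x(t)|\ge c_0M(t)$. For $\lceil e^{-\delta_1}t\rceil<s\le t$, (\ref{eq:one}) gives
\[
g_i^2(s)\ge\tfrac12\varphi_i^2(s)\big(w(s)+\bphi^{\top}(s)\x(t)\big)^2-C\delta_1^2M^2(t)|\bphi(s)|^4 .
\]
For a small fixed $\delta_1$, the ergodic theorem then shows that $\hat v_i(t)\ge cM^2(t)$. Thus the diagonal of $M(t)\D(t)$ is bounded above and away from zero, and $M(t)(\D(s)-\D(t))=O(\delta)$ on the block. Apply Lemma 2 to the numerator of $h$, with $N=M(t)$ and $\mathcal{P}$ the unit ball. The required closeness follows from (\ref{eq:one}) for $k\le C/r$, and is trivial for larger $k$. For small $\delta$ the result is
\[
\x(t^+)-\x(t)=-\bar\alpha\delta\,\D(t)\R\x(t)+O(\eta\delta).
\]
Hence $V(\x(t^+))\le V(\x(t))-c\delta|\x(t)|$ at all large $t$ with $|\x(t)|\ge c_0M(t)$.

If $\x(t)$ were unbounded, $V(\x(t_{j+1}))$ would exceed all earlier grid values for infinitely many $j$. For large such $j$, (\ref{eq:one}) gives $M(t_j)\le C|\x(t_j)|+C\delta M(t_j)$. So $|\x(t_j)|\ge c_0M(t_j)$ with $c_0$ independent of the small $\delta$, and $V$ decreases in that step, a contradiction. Thus $M$ is bounded. Then (\ref{eq:drift}) follows by taking $c_0=\ell/\sup_tM(t)$, and Lemma 3 applies. \hfill$\square$

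\subsection{The Hidden Regressor Filter}

Theorem 2 leaves open whether one fixed $0<\beta_2<1$ can serve all open loop systems. To decide this, $\f$ is linearized. Let $\psi\ne0$ and $z$ be linear combinations of the regressors, and let $g=\psi w$. With $q$ the forward shift operator, define
\begin{equation}
K_\psi(q)=\kappa-\sum_{k,l\ge0}\kappa_{kl}\,q^{k-l},\qquad
\kappa=\sum_k\frac{a_k}{\sigma^2}E\frac{w_k^2}{\epsilon+\|g\|},\qquad
\kappa_{kl}=\frac{a_kb_l}{\sigma^2}E\frac{w_k^2w_l^2\psi_k\psi_l}{\|g\|(\epsilon+\|g\|)^2}.
\label{eq:K}
\end{equation}
By Lemma 1, $|\kappa_{kl}|\le Ca_kb_l$.

{\em Theorem 3:} Assume S3 and $\beta_1^2<\beta_2<1$. Then, for $\epsilon\ge0$,
\begin{equation}
\frac{d}{d\lambda}E\,\Phi_\epsilon\big(\psi(w+\lambda z)\big)\Big|_{\lambda=0}
=\sum_k\frac{a_k}{\sigma^2}E\frac{w_k^2\psi_kz_k}{\epsilon+\|g\|}
=E\big[z(t)K_\psi(q)\psi(t)\big].
\label{eq:lin}
\end{equation}
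The Jacobian $\A$ of $\f$ at the origin thus has the elements $A_{ij}=E[\varphi_j(t)K_{\varphi_i}(q)\varphi_i(t)]$. If $\beta_1=\beta_2$ and $\epsilon>0$, then $K_\psi$ is real and positive on the unit circle. If in addition all regressors have the same spectrum, then $\A$ is symmetric and positive definite.

{\em Proof:} The derivative equals $\sum_kE[z_k\,\partial\Phi_\epsilon(\psi w)/\partial w_k]$. Gaussian integration by parts in $w_k$ turns this into $\sigma^{-2}\sum_kE[z_kw_k\Phi_\epsilon(g)]$. Only term $k$ of $m(g)$ contributes, since the others give expressions that are odd in $w_k$. This proves the first equality. The second follows from the Gaussian identity $E[z_kG(\psi)]=\sum_lE[z_k\psi_l]\,E[\partial G/\partial\psi_l]$, applied for fixed $w$ to $G=w_k^2\psi_k/(\epsilon+\|\psi w\|)$.

If $a_k=b_k$, the Cauchy--Schwarz inequality gives
\[
\sigma^2K_\psi(e^{i\omega})=E\left[\frac{\|w\|^2}{\epsilon+\|g\|}-\frac{|\sum_kb_kw_kg_ke^{i\omega k}|^2}{\|g\|(\epsilon+\|g\|)^2}\right]\ge E\frac{\epsilon\|w\|^2}{(\epsilon+\|g\|)^2}>0 .
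\]
Regressors with the same spectrum have the same filter $K$. Then $\A$ is the integral of the even positive function $K(e^{i\omega})$ against the spectral measure of $\bphi$. \hfill$\square$

Near the true system, ADAM therefore acts on average as an instrumental variable method with the instruments $K_{\varphi_i}(q)\varphi_i(t)$. This is a dynamic counterpart of the gain in \cite{B52}, and the positivity of $K$ plays the role of the positive real condition in \cite{L77b}. In particular, the choice $\beta_1=\beta_2$ advocated in \cite{OG25} makes the true system a locally exponentially stable equilibrium of (\ref{eq:ode}) for open loop FIR models, whatever the order and the input spectrum. Regressors with different spectra get different filters. The next section exploits this.

\section{Divergence in Open Loop}

\subsection{The System}

Assume that $\beta_1^2<\beta_2<1$, and fix any $\rho$ with $0<|\rho|<1$. Let $\mathbf{u}=(u_0,u_1,u_2,u_3)^{\top}$ consist of independent Gaussian signals with zero mean and unit variance. Here $u_1$ is a first order autoregression with pole $\rho$, while the other three are white. The system is (\ref{eq:sys}) with
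\begin{equation}
\varphi_1=u_1+\mu u_3,\qquad\varphi_2=u_2,\qquad\varphi_3=\mu(\nu u_1+u_2+\nu\gamma\mu u_3),\qquad w=\mu^{-2}u_0 .
\label{eq:ex}
\end{equation}
The constants $\nu>0$, $\gamma>1$ and $\mu>0$ are selected below. S1--S3 hold, since $\gamma\ne1$ makes the regressors linearly independent. The noise level only serves to make $\epsilon$ negligible, and $\bth^{\star}$ is arbitrary.

For $\psi=c_1u_1+c_2u_2\ne0$, evaluate (\ref{eq:K}) with $\sigma=1$ and $\epsilon=0$. The gains for white and coloured components are defined as
\[
W=\kappa-\sum_k\kappa_{kk},\qquad G=\kappa-\sum_{k,l}\kappa_{kl}\,\rho^{|k-l|}.
\]
Let $(W_1,G_1)$, $(W_2,G_2)$ and $(W_3,G_3)$ correspond to $\psi=u_1$, $\psi=u_2$ and $\psi=\nu u_1+u_2$. Taking $z=\psi$ in (\ref{eq:lin}) shows that $G_1>0$ and $W_2>0$. For white $\psi$, sign symmetry gives $\kappa_{kl}=0$ for $k\ne l$, so $G_2=W_2$.

Given the magnitudes of $u_1$, the signs of the products $u_1(t)u_1(t-1)$ are independent, with means $\tanh(\rho|u_1(t)u_1(t-1)|/(1-\rho^2))$. This is read off from the Gaussian density. For $\psi=u_1$ it follows that $\kappa_{kl}\rho^{|k-l|}\ge0$, with strict inequality for $(k,l)=(0,1)$. Hence $W_1>G_1$.

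By Lemma 1, $W_3$ and $G_3$ tend to $W_2$ as $\nu\to0$. It is therefore possible to fix $\nu$ and $\gamma$ so that $W_3,G_3>0$ and
\begin{equation}
1<\gamma<\frac{W_1G_3}{G_1W_3}.
\label{eq:gam}
\end{equation}

\subsection{A Global Instability Function}

{\em Lemma 5:} Fix $\psi=c_1u_1+c_2u_2\ne0$, and let $p=(p_0,\dots,p_3)^{\top}$ be a unit vector with $p_0\ge0$. As $p_1,p_2,c_3,\epsilon\to0$, uniformly in $p_3$,
\[
E\,\Phi_\epsilon\big((\psi+c_3u_3)\,p^{\top}\mathbf{u}\big)=Gc_1p_1+W(c_2p_2+c_3p_3)+o(|p_1|+|p_2|+|c_3p_3|).
\]

{\em Proof:} Write $(p_0,p_3)=(1-p_1^2-p_2^2)^{1/2}(\cos\vartheta,\sin\vartheta)$ with $|\vartheta|\le\pi/2$, and call the left hand side $F(p_1,p_2,\vartheta,c_3,\epsilon)$. For $p_1=p_2=0$, the signal $n=p^{\top}\mathbf{u}=u_0\cos\vartheta+u_3\sin\vartheta$ is white. If also $c_3=0$ or $\vartheta=0$, it is independent of $\psi+c_3u_3$, and $F=0$ by symmetry.

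At $p_1=p_2=c_3=\epsilon=0$, (\ref{eq:lin}) gives $\partial F/\partial p_1=Gc_1$ and $\partial F/\partial p_2=Wc_2$ for every $\vartheta$. At the same points, put $g=\psi n$. Using $E[u_3\,|\,n,\psi]=n\sin\vartheta$, and then the sign symmetry of $n$,
\[
\frac{\partial F}{\partial c_3}=\sin\vartheta\sum_kE\Big[n_k^2\frac{\partial\Phi_0}{\partial g_k}\Big]
=\sin\vartheta\sum_kE\Big[\frac{a_kn_k^2}{\|g\|}-\frac{a_kb_kn_k^4\psi_k^2}{\|g\|^3}\Big]=W\sin\vartheta .
\]
The derivatives of $F$ are uniformly continuous near these points, by Lemma 1. Integration of $\partial^2F/\partial\vartheta\,\partial c_3$ therefore gives $F(0,0,\vartheta,c_3,\epsilon)=Wc_3\sin\vartheta+o(|c_3\vartheta|)$. Since $|\vartheta|\le2|\sin\vartheta|$, integration in $(p_1,p_2)$ completes the proof. \hfill$\square$

{\em Lemma 6:} For all small $\mu$ there is a quadratic form $Q$, which takes some positive values, such that the system (\ref{eq:ex}) satisfies
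\begin{equation}
-\nabla Q(\x)^{\top}\f(\x)\ge\frac{c|\x|^2}{1+|\x|}\qquad\text{for all }\x .
\label{eq:chet}
\end{equation}

{\em Proof:} The prediction error is $w+\bphi^{\top}\x=\mathbf{e}^{\top}\mathbf{u}$, where
\[
e_0=\mu^{-2},\qquad e_1=x_1+\mu\nu x_3,\qquad e_2=x_2+\mu x_3,\qquad e_3=\mu(x_1+\mu\nu\gamma x_3).
\]
Let $N=|\mathbf{e}|$ and $p=\mathbf{e}/N$. By scaling, $f_1$, $f_2$ and $f_3$ are the expectations of Lemma 5 with $(c_1,c_2,c_3)$ equal to $(1,0,\mu)$, $(0,1,0)$ and $(\nu,1,\nu\gamma\mu)$. The regularizations are at most $\mu\epsilon$. Introduce the coordinates
\[
z_1=e_1+\frac{W_1}{G_1}\mu e_3,\qquad z_2=e_2,\qquad z_3=\mu(e_3-\mu e_1)=\mu^3\nu(\gamma-1)x_3 .
\]
The map $\x\mapsto\z$ is linear and invertible. Moreover, $\mu e_3=z_3+O(\mu^2|\z|)$ and $e_1=z_1-(W_1/G_1)z_3+O(\mu^2|\z|)$. Define
\[
Q=\frac{z_3^2}{2\mu^3\nu(\gamma-1)}-\frac{C_1z_1^2+C_2z_2^2}{2},
\]
where $C_1$ and $C_2$ will not depend on $\mu$. Then
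\begin{equation}
\dot Q:=-\nabla Q(\x)^{\top}\f(\x)=C_1z_1f_1+C_2z_2f_2-z_3f_3+O(\mu|\z||\f|).
\label{eq:Qdot}
\end{equation}

First let $|p_1|+|p_2|\le\eta$. As $\eta,\mu\to0$, Lemma 5 gives
\[
Nf_1=G_1z_1+o(|\z|),\qquad Nf_2=W_2z_2+o(|\z|),\qquad Nf_3=\nu G_3z_1+W_3z_2-\lambda z_3+o(|\z|),
\]
where $\lambda=\nu(G_3W_1/G_1-\gamma W_3)>0$ by (\ref{eq:gam}). Hence
\begin{equation}
N\dot Q=C_1G_1z_1^2+C_2W_2z_2^2+\lambda z_3^2-z_3(\nu G_3z_1+W_3z_2)+o(|\z|^2).
\label{eq:regI}
\end{equation}
The quadratic form in (\ref{eq:regI}) is positive definite when $C_1$ and $C_2$ are large.

Next let $F_i(p)=E\Phi_0(u_i\,p^{\top}\mathbf{u})$. As $\mu\to0$, $\z/N-(p_1,p_2,0)^{\top}\to\mathbf{0}$ uniformly. By (\ref{eq:Qdot}) and Lemma 1,
\begin{equation}
\dot Q/N=C_1p_1F_1(p)+C_2p_2F_2(p)+o(1),
\label{eq:regII}
\end{equation}
uniformly in $p$. The function $F_1$ is continuous and depends only on $p_1$. It has the sign of $p_1$ by Lemma 4c), and the slope $G_1>0$ at zero. Thus $p_1F_1\ge cp_1^2$. In the same way $p_2F_2\ge cp_2^2$ when $p_1=0$. Setting $p_1$ to zero and renormalizing moves $p$ by at most $2|p_1|$, and $F_2$ is Lipschitz by Lemma 1. So $p_2F_2\ge cp_2^2-C|p_1p_2|$ for all $p$. When $C_1/C_2$ is large, the main term of (\ref{eq:regII}) is therefore at least $c(p_1^2+p_2^2)$.

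Now select $C_2$, $C_1$, $\eta$ and $\mu$, in that order. Then $\dot Q\ge c|\z|^2/N$ for $|p_1|+|p_2|\le\eta$ by (\ref{eq:regI}), and $\dot Q\ge cN$ elsewhere by (\ref{eq:regII}). For fixed $\mu$, $|\z|$ is comparable to $|\x|$, and $N$ is comparable to $1+|\x|$. This gives (\ref{eq:chet}). \hfill$\square$

\subsection{Escape from the True System}

By Lemmas 3 and 6, the error either tends to zero or to infinity. Avoidance of unstable equilibria is classical for martingale noise \cite{P90}. The noise in (\ref{eq:upd}) is dependent, so a direct argument is given. It compares two runs whose data are statistically almost indistinguishable.

{\em Lemma 7:} For the system of Lemma 6, the event $\mathcal{E}=\{\x(t)\to\mathbf{0}\}$ has probability zero.

{\em Proof:} Since $\f(\mathbf{0})=\mathbf{0}$, (\ref{eq:chet}) implies $-\nabla Q(\x)^{\top}\A\x\ge c|\x|^2$. So $Q$ increases strictly along every nonzero solution of $\dot\x=-\bar\alpha\A\x$, and no such solution is constant or periodic. Hence $e^{-\bar\alpha\A}-\mathbf{I}$ is invertible, and there is a unit vector $\mathbf{b}$ with $Q((e^{-\bar\alpha\A}-\mathbf{I})\mathbf{b})>0$.

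Take a small $\eta$, let $\delta=1/n\le\eta$ with $n$ an integer, and use the grid with $t_0=T$. Let $\mathbf{d}(t)=\mathbf{b}/T$ for $t_0<t\le t_n$, and $\mathbf{d}(t)=\mathbf{0}$ otherwise. Let $\x'(t)$ be the error of a second run, in which $w$ is replaced by $w+\bphi^{\top}\mathbf{d}$. By S3, the Kullback--Leibler divergence between the two data laws is
\[
\frac{1}{2\sigma^2}\sum_t\mathbf{d}^{\top}(t)\R\,\mathbf{d}(t)=O(1/T).
\]
Their total variation distance thus tends to zero as $T\to\infty$.

For $r>0$, let $\mathcal{E}_T=\mathcal{E}\cap\{\sup_{t\ge T/2}|\x(t)|\le r\}$, and let $\mathcal{E}'_T$ be the same event for $\x'$. Clearly $P(\mathcal{E}\triangle\mathcal{E}_T)\to0$. An event $\mathcal{F}$ that depends only on the data up to a fixed time is the same in both runs when $T$ is large. Hence $P(\mathcal{E}_T'\triangle\mathcal{F})=P(\mathcal{E}_T\triangle\mathcal{F})+o(1)$. Since $\mathcal{E}$ can be approximated by such events,
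\begin{equation}
P(\mathcal{E}_T\cap\mathcal{E}_T')\to P(\mathcal{E}),\qquad T\to\infty .
\label{eq:both}
\end{equation}

Let $\bD=\x'-\x$, which is zero up to time $T$, and let $M(t)=\max(1/T,\max_{s\le t}|\bD(s)|)$. By (\ref{eq:upd}),
\begin{equation}
\bD(s)-\bD(s-1)=-\alpha(s)\sum_{k\ge0}\A_k(s)\big(\bD(s-k-1)+\mathbf{d}(s-k)\big).
\label{eq:diff}
\end{equation}
Row $i$ of $\A_k(s)$ is $\varphi_i(s-k)\bphi^{\top}(s-k)$, multiplied by the mean of $\partial\Phi_{\epsilon(s)}/\partial g_k$ over the segment between the two gradient histories. By (\ref{eq:der}), $\|\A_k(s)\|\le C\beta_2^{k/2}|\bphi(s-k)|^2$. Let $Z(s)$ be the sum of these bounds, and write $\bD_j=\bD(t_j)$ and $M_j=M(t_j)$. Three facts hold for all $j\ge0$, outside an event whose probability tends to zero as $T\to\infty$.
\begin{itemize}
\item By (\ref{eq:erg}) and (\ref{eq:diff}), $|\bD(s)-\bD_j|\le C\delta M_j$ for $t_j\le s\le t_{j+1}$.
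\item When (\ref{eq:diff}) is summed over block $j$, the terms with $s-k\le t_j$ have total weight at most $CZ(t_j)/t_j\le\eta\delta$.
\item On $\mathcal{E}_T\cap\mathcal{E}_T'$, with $r$ small, the block sum of $\alpha(s)\sum_k\A_k(s)$ is $\bar\alpha\delta\A+O(\eta\delta)$. This is Lemma 2 for $h=\sum_k\A_k$, viewed as a function of both parameter histories, at the point $\x=\x'=\mathbf{0}$. There $E[h]=\A$, and (\ref{eq:osc}) follows from continuity and domination by $Z$.
\end{itemize}
By (\ref{eq:both}) there is thus an event, with probability tending to $P(\mathcal{E})$, on which $\bD(t)\to\mathbf{0}$ and
\begin{equation}
\bD_{j+1}=\bD_j-\bar\alpha\delta\A\big(\bD_j+\mathbf{d}(t_{j+1})\big)+O(\eta\delta M_j),\qquad j\ge0 .
\label{eq:euler}
\end{equation}
The constants do not depend on $\eta$, $\delta$ or $T$. It remains to show that this event is empty.

For $j<n$, (\ref{eq:euler}) is a perturbed Euler scheme on a unit interval. The discrete Gronwall inequality gives $TM_n\le C$ and $T\bD_n=(e^{-\bar\alpha\A}-\mathbf{I})\mathbf{b}+O(\eta)$. For all small $c_0>0$ and $\eta$, the inequality
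\begin{equation}
Q(\bD_j)\ge c_0M_j^2
\label{eq:cone}
\end{equation}
therefore holds at $j=n$. Suppose that it holds at some $j\ge n$. Then $M_j\le C|\bD_j|/\sqrt{c_0}$. If $\eta$ is small compared to $c_0$, (\ref{eq:euler}) gives $Q(\bD_{j+1})\ge Q(\bD_j)+c\delta|\bD_j|^2$. Also $M_{j+1}\le\max(M_j,|\bD_j|+C\delta M_j)$. So $M$ can increase only if $M_j\le2|\bD_j|$, and in all cases $M_{j+1}^2\le M_j^2+C\delta|\bD_j|^2$. These $c$ and $C$ do not depend on $c_0$. With $c_0\le c/C$, (\ref{eq:cone}) follows at $j+1$. Hence $Q(\bD_j)\ge c_0/T^2$ for all $j\ge n$, which contradicts $\bD(t)\to\mathbf{0}$. \hfill$\square$

Lemmas 3, 6 and 7 now give:

{\em Theorem 4:} Let $\beta_1^2<\beta_2<1$, $\epsilon>0$ and $0<|\rho|<1$. There are constants $\nu$, $\gamma$ and $\mu$ such that for the system (\ref{eq:ex}), for every $\bth^{\star}$, every $\hat{\bth}(0)$ and every gain sequence that meets G1,
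\[
\liminf_{t\to\infty}\frac{|\hat{\bth}(t)|}{\log t}>0\qquad\text{w.p.1.}
\]

The standard setting $(\beta_1,\beta_2,\epsilon)=(0.9,0.999,10^{-8})$ is included. The order $\log t$ is the largest possible, since the steps are $O(1/t)$. Changing $\rho$ to zero leaves the distribution of each sample $(\bphi(t),y(t))$ unchanged, and hence also the least squares criterion. ADAM is then consistent by Theorem 2i). The divergence is thus caused by the dependence between samples alone.

\section{Bias in Autoregressive Models}

\subsection{The Sign of the Bias}

When the regressor contains past outputs, the true system need not even be an equilibrium of (\ref{eq:ode}). Consider
\begin{equation}
y(t)=\rho\,y(t-1)+w(t),\qquad0<\rho<1,
\label{eq:ar}
\end{equation}
so that $\varphi(t)=y(t-1)$, $\theta^{\star}=\rho$ and $x=\rho-\theta$. After replacing $\epsilon$ by $\epsilon/\sigma^2$, it can be assumed that $\sigma=1$.

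{\em Theorem 5:} Consider (\ref{eq:ar}) with any $\beta_1>0$ and $\beta_2<1$. Then $f(x)<0$ for all $x\le0$, and $P(\hat\theta(t)\to\rho)=0$. Under H1 there is a constant $c>0$ such that $\limsup\hat\theta(t)\le\rho-c$ w.p.1.

{\em Proof:} Let $\theta\ge\rho$ and $g_k=y(-k-1)(y(-k)-\theta y(-k-1))$. The function $v\mapsto1/(\epsilon+\sqrt v)$ is completely monotone and vanishes at infinity. By Bernstein's theorem it is a positive mixture of the functions $e^{-\lambda v}$, $\lambda>0$. Since $a_1>0$, it is enough to prove that $E[g_ke^{-\lambda\|g\|^2}]\le0$, with strict inequality for $k\ge1$.

Let $\phi$ be the standard normal density, $H_0=1$, and
\[
H_{j+1}(u)=\int e^{-\lambda b_ju^2(z-\theta u)^2}\phi(z-\rho u)H_j(z)\,dz .
\]
Then $H_k(y(-k))$ is the conditional mean of $\exp(-\lambda\sum_{j<k}b_jg_j^2)$, given the data up to time $-k$. Each $H_j$ is even and positive. With $L=1+2\lambda b_ju^2$ and $\zeta=u(\theta-(\theta-\rho)/L)$, completion of the square gives
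\[
H_{j+1}(u)=e^{-(1-1/L)(\theta-\rho)^2u^2/2}\int\phi\big(\sqrt L(z-\zeta)\big)H_j(z)\,dz .
\]
For $u>0$, $L$ is nondecreasing, $\zeta$ is positive and strictly increasing, and the first factor is nonincreasing. The integral is strictly decreasing in $L$. Its derivative with respect to $\zeta$ is
\[
\int_0^\infty L\tau\,\phi(\sqrt L\tau)\big(H_j(\zeta+\tau)-H_j(\zeta-\tau)\big)d\tau .
\]
This is zero for $j=0$, and negative if $H_j$ is strictly decreasing in $|z|$. Since $b_0>0$, induction shows that $H_k$ is strictly decreasing in $|u|$ for every $k\ge1$.

Now condition on the data up to time $-k-1$, and let $u=y(-k-1)$. By symmetry it is enough to consider $u>0$. Pairing the values $y(-k)=\theta u\pm\tau$ shows that the conditional mean of $g_ke^{-\lambda\|g\|^2}$ is a positive multiple of
\[
\int_0^\infty\tau e^{-\lambda b_ku^2\tau^2}\Big[\phi\big(\tau+(\theta-\rho)u\big)H_k(\theta u+\tau)-\phi\big(\tau-(\theta-\rho)u\big)H_k(\theta u-\tau)\Big]d\tau .
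\]
The bracket is nonpositive for $k=0$ and negative for $k\ge1$. Hence $f(x)<0$ for $x\le0$, and Theorem 1ii) gives the second claim.

Under H1, $f$ is continuous with $f(-\infty)=-E\Phi_0(\varphi^2)<0$. So $f\le-c$ on some half line $x\le c$, with $c>0$. By (\ref{eq:block}), $x$ increases by a fixed multiple of $\delta$ in each late block that starts there, and it moves at most $C\delta$ in any late block. As $\delta$ is arbitrarily small, $\liminf x(t)\ge c$. \hfill$\square$

\subsection{The Size of the Bias for Slow Poles}

Let $\omega=(\omega_k)$ be standard white Gaussian noise, and define
\begin{equation}
\pi_{kl}=a_kb_l\,E\frac{\omega_k^2\omega_l^2}{\|\omega\|^3},\qquad
\Gamma_1=\sum_{k,l}\pi_{kl},\qquad \Gamma_2=\sum_{l<k}\pi_{kl},\qquad\Gamma=\frac{\Gamma_2}{\Gamma_1}.
\label{eq:Gam}
\end{equation}
The constant $\Gamma$ depends only on $\beta_1$ and $\beta_2$, and $0<\Gamma<1$ when $0<\beta_1^2<\beta_2<1$.

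{\em Theorem 6:} Consider (\ref{eq:ar}) with $\sigma=1$, $0<\beta_1^2<\beta_2<1$ and fixed $\epsilon$. There is a constant $C$ such that for all $\rho$ close to one, w.p.1, $\hat\theta(t)$ is bounded and each of its limit points $\theta$ satisfies
\begin{equation}
\left|\frac{1-\theta}{1-\rho}-\Gamma\log\frac{1}{1-\rho}\right|\le C .
\label{eq:log}
\end{equation}

{\em Proof:} Let $S^2=1/(1-\rho^2)$ and $\chi=1-\rho\theta=S^{-2}+\rho x$. By Theorem 5, the sign of $f$ only needs to be found for $x\ge0$, where $\chi\ge S^{-2}$.

The process (\ref{eq:ar}) is time reversible. Hence $y(-k-1)=\rho y(-k)-\omega_k$, with $\omega$ standard white noise independent of $Y=y(0)\sim N(0,S^2)$. It follows that $\rho g_k=y(-k-1)(\omega_k+\chi y(-k-1))$. By symmetry, $Y$ can be replaced by $|Y|$. Writing $y(-k-1)=Y(1+\tau_k)$ gives
\begin{equation}
f=E\,\Phi_{\rho\epsilon/Y}(\omega+h),\qquad h_k=\tau_k\omega_k+\chi Y(1+\tau_k)^2,\qquad\tau_k=\rho^{k+1}-1-\frac1Y\sum_{j\le k}\rho^{k-j}\omega_j .
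\label{eq:rev}
\end{equation}
Condition on $Y$, and assume first that $1\le Y\le1/\chi$. With $\Omega_k=\sum_{j\le k}\omega_j$,
\[
h_k=\chi Y-\Omega_k\omega_k/Y+O((1+k)^4\chi)
\]
in every $L^q$. By (\ref{eq:der}), the remainder of the first order Taylor expansion of $\Phi$ around $\omega$ is at most $C\|h\|^2/\|\omega\|^2$. This follows from the second derivative if $\|h\|\le\|\omega\|/2$, and from the bounds on $\Phi$ and $D\Phi$ otherwise. The term of order zero has zero mean, and $\|\omega\|^{-1}$ has all moments, as in Lemma 1. The last bound of (\ref{eq:der}) and the inequality $\chi\le\chi^2Y^2+Y^{-2}$ then give
\begin{equation}
E[\Phi\,|\,Y]=\chi Y\sum_kE[\partial_k\Phi_0(\omega)]-\frac1Y\sum_k\sum_{l\ge k}E[\partial_l\Phi_0(\omega)\,\omega_l\omega_k]+O(\chi^2Y^2+Y^{-2}),
\label{eq:cond}
\end{equation}
where $\partial_k$ denotes differentiation in element $k$. Since $\Phi$ is bounded, (\ref{eq:cond}) also holds for $Y>\max(1,1/\chi)$.

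Integration by parts and sign symmetry show that the first sum is $\sum_ka_kE[\omega_k^2/\|\omega\|]=\Gamma_1$. Since $\Phi_0$ is homogeneous of degree zero, $\sum_l\omega_l\partial_l\Phi_0=0$. For $l\ne k$, sign symmetry gives $E[\partial_l\Phi_0\,\omega_l\omega_k]=-\pi_{kl}$. The double sum in (\ref{eq:cond}) is therefore $\Gamma_2$.

The event $Y<1$ has probability $O(1/S)$. Over $Y\ge1$, the expectations of $Y$, $1/Y$ and $1/Y^2$ are $\sqrt{2/\pi}\,S$, $\sqrt{2/\pi}\,S^{-1}\log S$ and $0$, each up to $O(1/S)$. Integration of (\ref{eq:cond}) gives
\begin{equation}
\sqrt{\pi/2}\;Sf=\Gamma_1\chi S^2-\Gamma_2\log S+O(1+\chi^2S^3).
\label{eq:exp}
\end{equation}
The error is $O(1)$ if $\chi S^2\le3\Gamma\log S$. It is at most $C+\Gamma_1\chi S^2/2$ if $\chi S\le c_0$, for a small constant $c_0$. For large $S$ it follows that $f<0$ when $\chi S^2\le\Gamma\log S-C$, and that $f>0$ when $\chi S^2\ge\Gamma\log S+C$ and $\chi S\le c_0$.

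To treat $\chi S\ge c_0$, take any sequence with $S\to\infty$ and $\chi S\to\lambda\in[c_0,\infty]$. Write $Y=S|U|$ with $U$ standard normal. If $\lambda<\infty$, (\ref{eq:rev}) and bounded convergence give $f\to E\Phi_0(\omega+\lambda|U|)$. This is positive by the argument of Lemma 4c). If $\lambda=\infty$, division of the argument in (\ref{eq:rev}) by $\chi Y$ gives $f\to1$. So $f$ is positive and bounded away from zero on $\chi S\ge c_0$ when $S$ is large.

The last step in the proof of Theorem 5, applied to both half lines, now shows that $\hat\theta(t)$ is bounded and that its limit points satisfy $|\chi S^2-\Gamma\log S|\le C$. Finally $(1-\theta)/(1-\rho)=((1+\rho)\chi S^2-1)/\rho$ and $2\log S=-\log(1-\rho)+O(1)$, which gives (\ref{eq:log}). \hfill$\square$

The ratio in (\ref{eq:log}) is asymptotically the true time constant divided by the estimated one. ADAM with momentum thus underestimates a long time constant by an unbounded factor, however much data it is given. As a rough guide only, replacing the expectations in (\ref{eq:Gam}) by one gives $\Gamma\approx\beta_1(1-\beta_2)/(1-\beta_1\beta_2)$. This is about $0.009$ for $(\beta_1,\beta_2)=(0.9,0.999)$, and about $0.3$ for $(0.9,0.95)$.

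\section{Classification of the Hyper-Parameters}

{\em Theorem 7:} Let $0\le\beta_1<1$, $0\le\beta_2\le1$, $\epsilon>0$, and assume G1. The algorithm (\ref{eq:adam}) is consistent for every Gaussian system if and only if
\[
\beta_2=1\qquad\text{or}\qquad\beta_1=\beta_2=0 .
\]
For every other setting there is a Gaussian system with at most three parameters for which $P(\hat{\bth}(t)\to\bth^{\star})=0$, from every initial value.

{\em Proof:} Sufficiency is Theorem 2, cases ii) and iv). If $\beta_1>0$ and $\beta_2<1$, Theorem 5 applies. If $\beta_1=0$ and $0<\beta_2<1$, Theorem 4 applies. \hfill$\square$

\section{Conclusions}

The paper proved that the two settings analysed in \cite{WZM25} are the only ones for which recursive ADAM identifies all Gaussian linear regression systems. The usual settings are globally consistent for static systems, but dynamics breaks them in two ways. A finite second moment memory filters each regressor differently, which can cause divergence with probability one. Momentum couples a gradient to later normalizations, which biases estimated poles.

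The results concern linearly parameterized models and gains of order $1/t$. The divergent system has nearly collinear regressors, and by Theorem 2iii) it necessarily depends on $\beta_2$. For open loop FIR models with a coloured input and a prescribed $0<\beta_2<1$, only local stability for $\beta_1=\beta_2$ was proved. Global convergence for that model class remains open.

\end{document}
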